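# A Short Proof of the Convergence of Smoothed Nash Equilibria for Equilibrium Problems with Shared P-Matrix Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an equilibrium problem with equilibrium constraints (EPEC), several players optimize subject to a lower level equilibrium. Hu and Fukushima proved three convergence theorems for a smoothing method in the case of continuously differentiable costs, closed convex strategy sets and a shared P-matrix linear complementarity constraint. We derive all three from one Lipschitz estimate, which follows from the arithmetic-geometric mean inequality. Accumulation points of global Nash equilibria of the smoothed games are global Nash equilibria. Under the Jacobian consistency assumption of Hu and Fukushima, an accumulation point of stationary Nash equilibria is C-stationary if the Mangasarian-Fromovitz constraint qualification holds there, and B-stationary if each reduced cost is regular there in the player's own variable. The strategy sets need not be bounded, and the last assertion needs no constraint qualification. An example shows that the consistency assumption cannot be omitted.

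**keywords:** Equilibrium problem with equilibrium constraints, P-matrix, smoothing, central path, global Nash equilibrium, stationary Nash equilibrium.

## 1 Introduction

In a multi-leader-follower game, the leaders compete with one another while anticipating the followers' reaction. Writing that reaction as a complementarity system gives an equilibrium problem with equilibrium constraints (EPEC). If the system is a linear complementarity problem with a P-matrix, the reaction is unique and can be substituted into the leaders' costs. The result is a nonsmooth Nash equilibrium problem (NEP).

Smoothing methods for a single leader were studied by Facchinei, Jiang and Qi [5] and, in the P-matrix case, by Chen and Fukushima [1]. Hu and Fukushima [9] extended the latter work to several leaders. Their main results are three convergence theorems, for global, Clarke (C-) stationary and Bouligand (B-) stationary Nash equilibria [9, Theorems 4.5, 5.1 and 5.4]. The proofs import three propositions on the exact and smoothed reactions from [1]. The first theorem then goes through the multi-epiconvergence theory of Gürkan and Pang [6]. The second uses boundedness of a sequence of Lagrange multipliers, and the third uses approximation of tangent vectors at moving points.

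Later work treats other lower level problems. Herty, Steffensen and Thünen [7] study quadratic games in which the reaction has a closed form. Hori, Tsuyuguchi and Fukuda [8] allow nonlinear followers whose joint gradient mapping has a positive definite Jacobian, and analyze the generalized Jacobians of the Fischer-Burmeister system. Chen, Zhang and Zhang [2] treat one leader and a variational inequality on a moving set under a contraction hypothesis.

In this paper, we give a short self-contained proof of the three theorems of [9], for an arbitrary P-matrix. There are two simplifications.

First, we compare two solutions of the smoothed system directly. The resulting inequality, Lemma 3.1, replaces the three estimates imported from [1], and it also leads to existence and uniqueness. We use neither the piecewise linear structure of the reaction nor any derivative of the Fischer-Burmeister function.

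Second, we fix one alternative strategy of one player and pass to the limit in the scalar inequality associated with it. Epiconvergence, sequences of multipliers and moving tangent cones are then unnecessary. Apart from elementary analysis, we use only the classical inverse function theorem, Rademacher's theorem and the Karush-Kuhn-Tucker (KKT) theorem for smooth programs.

Several ingredients are due to others. The constant in Lemma 3.1 is that of Mathias and Pang [12], and the unsmoothed case of the lemma is a classical bound [4, Section 7.3], whose proof we extend. The smoothed solutions form the central path of interior point theory. Their existence is known [10, 11], and both the products of differences in Lemma 3.1 and the connectedness argument in Lemma 3.2 are familiar devices in that subject. Variational inequalities are also used for the smoothed games in [7, 8], and the multiplier-free form of C-stationarity in (12) below appears in [8].

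Section 2 fixes terminology, and Section 3 states the problem and proves the estimate. Sections 4 and 5 deal with global and stationary Nash equilibria, respectively. Section 6 gives an example, and Section 7 contains closing remarks.

Notations: The symbol $\|\cdot\|$ stands for the maximum norm and the matrix norm it induces. As in [9], $\nabla F$ is the transposed Jacobian of $F$, so gradients are columns. A subscript $x^\nu$ on a derivative of any kind means that all other variables are held fixed. The open positive orthant of $R^m$ is $R^m_{++}$.

## 2 Preliminaries

### 2.1 Nash Equilibrium Problems

Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ from

$$X^\nu=\{z\in R^{n_\nu}\mid g^\nu(z)\le 0,\ h^\nu(z)=0\},$$

where $g^\nu$ has convex, continuously differentiable components and $h^\nu$ is affine. Thus $X^\nu$ is closed and convex. We put $X=\prod_\nu X^\nu\subseteq R^n$ and write $x=(x^\nu,x^{-\nu})$ to separate player $\nu$ from the rivals. Given costs $f_\nu:R^n\to R$, a point $x\in X$ is a *global Nash equilibrium* if

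$$f_\nu(x)\le f_\nu(z,x^{-\nu})\qquad\text{for all }\nu\text{ and all }z\in X^\nu .$$

The *Mangasarian-Fromovitz constraint qualification* (MFCQ) holds at $x\in X$ if, for each $\nu$, the columns of $\nabla h^\nu(x^\nu)$ are linearly independent and some $d$ satisfies $\nabla h^\nu(x^\nu)^Td=0$ and $\nabla g_i^\nu(x^\nu)^Td<0$ for every $i$ with $g^\nu_i(x^\nu)=0$.

We need the KKT theorem only for a linear objective: if the MFCQ holds at $x$ and $x^\nu$ minimizes $z\mapsto\xi^Tz$ on $X^\nu$, then there are $\lambda$ and $\eta$ such that

$$\xi+\nabla g^\nu(x^\nu)\lambda+\nabla h^\nu(x^\nu)\eta=0,\qquad \lambda\ge0,\qquad \lambda^Tg^\nu(x^\nu)=0. \tag{1}$$

### 2.2 Generalized Derivatives

By Rademacher's theorem, the set $D_F$ of points at which a locally Lipschitz mapping $F$ is differentiable is dense. The *Clarke generalized Jacobian* $\partial F(z)$ is the convex hull of all limits of sequences $\nabla F(z^j)$ with $z^j\in D_F$ and $z^j\to z$. For a real-valued function $f$, this is the Clarke generalized gradient [3, Theorem 2.5.1]. We call $f$ *regular at* $z$ if, for every $d$, the one-sided directional derivative $f'(z;d)$ exists and equals

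$$f^\circ(z;d)=\limsup_{z'\to z,\ t\downarrow0}\frac{f(z'+td)-f(z')}{t}.$$

We recall two standard facts from [3], with their proofs.

**Proposition 2.1.** *Let $f$ and $F$ be locally Lipschitz.*

(a) *If $\xi\in\partial f(z)$, then $\xi^Td\le f^\circ(z;d)$ for all $d$.*

(b) *If $f(\cdot)=\theta(\cdot,F(\cdot))$ with $\theta(z,y)$ continuously differentiable, and $V\in\partial F(z)$, then $\nabla_z\theta(z,F(z))+V\nabla_y\theta(z,F(z))\in\partial f(z)$.*

*Proof.* Both conclusions are preserved under convex combinations. We may therefore suppose that $\xi=\lim\nabla f(z^j)$ in (a) and $V=\lim\nabla F(z^j)$ in (b), where $z^j\to z$. For (a), approximate $\nabla f(z^j)^Td$ within $1/j$ by a difference quotient at $z^j$ with step in $(0,1/j)$. For (b), apply the ordinary chain rule at $z^j$. In each case, let $j\to\infty$. $\square$

### 2.3 P-Matrices

A matrix $M\in R^{m\times m}$ is a *P-matrix* if every $u\ne0$ has an index $i$ with $u_i(Mu)_i>0$. By compactness, the constant

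$$c=\min_{\|u\|=1}\ \max_i\, u_i(Mu)_i$$

of [12] is then positive, and by homogeneity

$$c\|u\|^2\le\max_i\,u_i(Mu)_i\qquad\text{for all }u\in R^m. \tag{2}$$

## 3 The Equilibrium Problem and Its Smoothed Complementarity Constraints

Throughout the rest of the paper, $M$ is a P-matrix, $K\in R^{m\times n}$, $q\in R^m$, and the functions $\theta_\nu:R^{n+m}\to R$ are continuously differentiable. In the EPEC of [9], the problem of player $\nu$ is

$$\begin{aligned}
&\underset{x^\nu,\,y}{\text{minimize}}&&\theta_\nu(x^\nu,x^{-\nu},y)\\
&\text{subject to}&&x^\nu\in X^\nu,\quad y\ge0,\quad My+Kx+q\ge0,\quad y^T(My+Kx+q)=0 .
\end{aligned}\tag{3}$$

The method of [9] replaces complementarity between two scalars $a,b$ by the smoothed Fischer-Burmeister equation $a+b=\sqrt{a^2+b^2+2\mu^2}$. Squaring shows that this means $a\ge0$, $b\ge0$ and $ab=\mu^2$. We therefore consider, for $\mu\ge0$ and $r\in R^m$, the system

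$$y\ge0,\qquad w=My+r\ge0,\qquad y_iw_i=\mu^2\quad(i=1,\dots,m). \tag{4}$$

The shared constraint in (3) is the case $\mu=0$, $r=Kx+q$.

**Lemma 3.1.** *If $y$ and $y'$ solve (4) with data $(\mu,r)$ and $(\mu',r')$, where $\mu,\mu'\ge0$, then*

$$\|y-y'\|\le\frac{|\mu-\mu'|}{\sqrt c}+\frac{\|r-r'\|}{c}. \tag{5}$$

*Proof.* Let $w=My+r$ and $w'=My'+r'$. The nonnegative numbers $y_iw_i'$ and $y_i'w_i$ have product $(\mu\mu')^2$, so their sum is at least $2\mu\mu'$. Hence

$$(y_i-y_i')(w_i-w_i')=\mu^2+\mu'^2-(y_iw_i'+y_i'w_i)\le(\mu-\mu')^2 .$$

Put $u=y-y'$. Since $Mu=(w-w')-(r-r')$, inequality (2) gives

$$c\|u\|^2\le(\mu-\mu')^2+\|u\|\,\|r-r'\| .$$

In other words, $\|u\|(\|u\|-\beta)\le\alpha^2$, where $\alpha=|\mu-\mu'|/\sqrt c$ and $\beta=\|r-r'\|/c$. If $\|u\|>\alpha+\beta$, both factors on the left would exceed $\alpha$, which is impossible. $\square$

The same estimate shows that the smoothing is well defined.

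**Lemma 3.2.** *System (4) has exactly one solution for each $\mu\ge0$ and $r\in R^m$. For fixed $\mu>0$, the solution is a continuously differentiable function of $r$.*

*Proof.* Uniqueness follows from (5). Let $\mu>0$, and define $G:R^m_{++}\to R^m$ by $G_i(y)=\mu^2/y_i-(My)_i$. Then (4) says precisely that $y\in R^m_{++}$ and $G(y)=r$.

The Jacobian of $G$ is $-(M+D)$, where $D=\operatorname{diag}(\mu^2/y_i^2)$. It is nonsingular, since $(M+D)u=0$ gives $u_i(Mu)_i\le0$ for all $i$ and hence $u=0$. By the inverse function theorem, the injective mapping $G$ has an open range and a continuously differentiable inverse.

The range is also closed. Indeed, if $G(y^j)\to r$, then $\{y^j\}$ is a Cauchy sequence by (5), and its limit satisfies (4). Since $R^m$ is connected, the range is all of $R^m$.

Finally, fix $r$. The solutions for $\mu=1/j$ form a Cauchy sequence by (5), and their limit solves (4) with $\mu=0$. $\square$

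Let $y_\mu(x)$ be the solution of (4) for $r=Kx+q$. We write $\mathrm{NEP}(\mu)$ for the game with strategy sets $X^\nu$ and costs

$$\Theta_\nu(x;\mu)=\theta_\nu(x,y_\mu(x)),$$

and abbreviate $y(x)=y_0(x)$ and $\Theta_\nu(x)=\Theta_\nu(x;0)$. Since $y(x)$ is the only vector satisfying the shared constraint at $x$, the game $\mathrm{NEP}(0)$ is the EPEC (3) with $y$ eliminated. By Lemma 3.1,

$$\|y_\mu(x)-y_{\mu'}(x')\|\le\frac{|\mu-\mu'|}{\sqrt c}+\frac{\|K\|}{c}\|x-x'\| . \tag{6}$$

In particular, $y_\mu(x)$ and $\Theta_\nu(x;\mu)$ are jointly continuous on $R^n\times[0,\infty)$. Moreover, for $\mu>0$, every entry of $\nabla y_\mu(x)$ is at most $\|K\|/c$ in absolute value.

From now on, $\{\mu^k\}$ is a fixed sequence of positive numbers tending to zero.

## 4 Convergence of Global Nash Equilibria

The first result is [9, Theorem 4.5], stated for accumulation points.

**Theorem 4.1.** *For each $k$, let $x^k$ be a global Nash equilibrium of $\mathrm{NEP}(\mu^k)$. Then any accumulation point $\bar x$ of $\{x^k\}$ is a global Nash equilibrium of $\mathrm{NEP}(0)$.*

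*Proof.* Since $X$ is closed, $\bar x\in X$. Fix $\nu$ and $z\in X^\nu$. For every $k$,

$$\Theta_\nu(x^k;\mu^k)\le\Theta_\nu(z,x^{-\nu,k};\mu^k).$$

Along a subsequence with $x^k\to\bar x$, joint continuity gives $\Theta_\nu(\bar x)\le\Theta_\nu(z,\bar x^{-\nu})$. $\square$

## 5 Convergence of Stationary Nash Equilibria

We first recall the two stationarity concepts of [9]. Because $X^\nu$ is convex, its tangent cone at $x^\nu$ is

$$\mathcal T(x^\nu;X^\nu)=\operatorname{cl}\{t(z-x^\nu)\mid t\ge0,\ z\in X^\nu\}. \tag{7}$$

A point $x\in X$ is a *B-stationary Nash equilibrium* of $\mathrm{NEP}(\mu)$ if, for each $\nu$, the function $\Theta_\nu(\cdot,x^{-\nu};\mu)$ has a nonnegative directional derivative at $x^\nu$ in every direction of $\mathcal T(x^\nu;X^\nu)$. For $\mu>0$, this amounts to

$$\nabla_{x^\nu}\Theta_\nu(x;\mu)^T(z-x^\nu)\ge0\qquad\text{for all }\nu\text{ and all }z\in X^\nu, \tag{8}$$

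where

$$\nabla_{x^\nu}\Theta_\nu(x;\mu)=\nabla_{x^\nu}\theta_\nu(x,y_\mu(x))+\nabla_{x^\nu}y_\mu(x)\,\nabla_y\theta_\nu(x,y_\mu(x)). \tag{9}$$

A point $x\in X$ is a *C-stationary Nash equilibrium* of $\mathrm{NEP}(0)$ if, for each $\nu$, the KKT conditions (1) hold with some $\xi\in\partial_{x^\nu}\Theta_\nu(x)$ and some $\lambda,\eta$.

Both stationarity theorems of [9] assume the following Jacobian consistency at the accumulation point $\bar x$: for every $\nu$ and every sequence $\{p^k\}\subseteq D_y$ converging to $\bar x$,

$$\text{all accumulation points of }\{\nabla_{x^\nu}y_{\mu^k}(p^k)\}\text{ belong to }\partial_{x^\nu}y(\bar x). \tag{10}$$

This is assumption (9) of [9], where limits are likewise taken along subsequences. It refers only to points at which $y(\cdot)$ is differentiable. The smoothed equilibria need not be such points, so the proof below perturbs them slightly.

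**Theorem 5.1.** *For each $k$, let $x^k$ be a B-stationary Nash equilibrium of $\mathrm{NEP}(\mu^k)$. Let $\bar x$ be an accumulation point of $\{x^k\}$ at which (10) holds.*

(a) *If the MFCQ holds at $\bar x$, then $\bar x$ is a C-stationary Nash equilibrium of $\mathrm{NEP}(0)$.*

(b) *If $\Theta_\nu(\cdot,\bar x^{-\nu})$ is regular at $\bar x^\nu$ for every $\nu$, then $\bar x$ is a B-stationary Nash equilibrium of $\mathrm{NEP}(0)$.*

*Proof.* Again $\bar x\in X$. Fix $\nu$. The matrices $V_k=\nabla_{x^\nu}y_{\mu^k}(x^k)$ are bounded by (6), so $x^k\to\bar x$ and $V_k\to V$ along some infinite index set $I$.

The set $D_y$ is dense and each $\nabla y_{\mu^k}$ is continuous. Hence, for $k\in I$, we can choose $p^k\in D_y$ with

$$\|p^k-x^k\|+\|\nabla_{x^\nu}y_{\mu^k}(p^k)-V_k\|\le1/k .$$

For $k\notin I$, take any $p^k\in D_y$ within $1/k$ of $\bar x$. Then $p^k\to\bar x$, and (10) gives $V\in\partial_{x^\nu}y(\bar x)$. By Proposition 2.1(b), applied to $F=y(\cdot,\bar x^{-\nu})$,

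$$\xi:=\nabla_{x^\nu}\theta_\nu(\bar x,y(\bar x))+V\nabla_y\theta_\nu(\bar x,y(\bar x))\in\partial_{x^\nu}\Theta_\nu(\bar x). \tag{11}$$

By (6) and (9), $\nabla_{x^\nu}\Theta_\nu(x^k;\mu^k)\to\xi$ along $I$. Passing to the limit in (8) with $z$ fixed, we obtain

$$\xi^T(z-\bar x^\nu)\ge0\qquad\text{for all }z\in X^\nu. \tag{12}$$

(a) By (12), $\bar x^\nu$ minimizes the linear function $\xi^Tz$ on $X^\nu$. The KKT theorem gives (1) at $\bar x$, and in view of (11) this is C-stationarity.

(b) Let $f=\Theta_\nu(\cdot,\bar x^{-\nu})$ and $d\in\mathcal T(\bar x^\nu;X^\nu)$. By (7) and (12), $\xi^Td\ge0$. Regularity, (11) and Proposition 2.1(a) now give

$$f'(\bar x^\nu;d)=f^\circ(\bar x^\nu;d)\ge\xi^Td\ge0 .\qquad\square$$

**Remark 5.2.** Parts (a) and (b) contain Theorems 5.1 and 5.4 of [9], respectively. Both of those theorems also assume that $X$ is bounded and that the MFCQ holds throughout $X$, and the second assumes regularity everywhere. Boundedness guarantees that an accumulation point exists, but it plays no part in showing that such a point is stationary.

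## 6 An Example

The following example shows that the hypothesis (10), which we have kept from [9], cannot be deleted from either part of Theorem 5.1.

**Example 6.1.** Take one player with $X=[-1,1]$, described by $x-1\le0$ and $-x-1\le0$. Let

$$M=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad K=\begin{pmatrix}-1\\-2\end{pmatrix},\qquad q=0,\qquad \theta(x,y)=ax+2y_1-y_2,$$

where $a=1/\sqrt2-1/\sqrt5>0$. Solving (4) gives

$$y_\mu(x)=\Big(\tfrac12\big(x+\sqrt{x^2+4\mu^2}\big),\ \ x+\sqrt{x^2+\mu^2}\Big),$$

and therefore

$$\Theta(x;\mu)=ax+\sqrt{x^2+4\mu^2}-\sqrt{x^2+\mu^2}.$$

For $\mu>0$, the derivative at $x=\mu$ is $a+1/\sqrt5-1/\sqrt2=0$. Thus $x^k=\mu^k=1/k$ is B-stationary for $\mathrm{NEP}(\mu^k)$, and $x^k\to0$.

The set $X$ is bounded, the MFCQ holds throughout $X$, and $\Theta(x;0)=ax$ is regular everywhere. However, $0$ is an interior point of $X$ and $a\ne0$, so the limit is neither C-stationary nor B-stationary.

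## 7 Conclusions

We have reproved the three convergence theorems of Hu and Fukushima from a single estimate: the smoothed solution of a P-matrix linear complementarity problem is jointly Lipschitz in the right-hand side and the smoothing parameter. The continuity it provides settles the case of global Nash equilibria. Its bound on the Jacobians, together with assumption (10), gives the inequality (12). That inequality yields C-stationarity under the MFCQ and B-stationarity under regularity, each condition being needed only at the accumulation point.
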